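# On the Samples Saved by the Inherent Privacy of Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitive datasets are often incomplete, and the randomness that hides their entries can be counted towards a differential privacy guarantee. This *inherent* privacy has so far been quantified through amplification bounds for given algorithms. We ask how many samples it can save, over all statistical tasks and all algorithms. We prove that every inherently private algorithm on $n\ge 1/\epsilon$ records can be simulated by a conventionally private one on $\tilde O(Kn^2)$ incomplete records, where $1/K$ is the probability of a rare missingness pattern. This holds even for unknown, not-at-random missingness. The bound is optimal in $K$ and $n$ simultaneously, up to logarithms. When one of three features is observed at random, the gap can be nearly quadratic for small $\epsilon$, and it remains polynomial at $\epsilon=1$. When each of $d$ features is observed independently with probability $\rho$, the largest saving at subexponential sample sizes is $\rho^{-\rho d+o(d)}$.

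## 1 Introduction

Differential privacy (DP) limits the influence of one record on the output of an algorithm (Dwork et al., 2006). For incomplete data this requirement has two readings. The *conventional* one compares two incomplete datasets. The *inherent* one compares two complete datasets and treats the missing data process as part of the mechanism. Roburin, Pinot and Scornet (2026) developed a general framework for the second reading. Under missingness at random, they showed that it improves the parameters of any DP algorithm if records can be entirely missing. They also showed that it improves those of the Laplace and Gaussian mechanisms, by a factor of up to $1/\rho$, if at most a fraction $\rho$ of each record is observed.

These results leave open what inherent privacy is worth. An analyst has a fixed privacy target and is free to choose the algorithm. Does inherent privacy make new tasks solvable? If not, how many records can it save, and which property of the missing data process decides this?

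### 1.1 Contributions

**1. A converse to privacy amplification by missing data.** In Section 3 we turn any inherently private algorithm into a conventionally private one with nearly the same output law. The sample size grows from $n$ to $\tilde O(Kn(n+1/\epsilon))$. The process may be missing completely at random (MCAR), at random (MAR) or not at random (MNAR). In particular, inherent privacy makes no new task solvable.

**2. The sharp dependence on the process.** In Section 4.1 we show that, for every MCAR process, the largest saving is governed by the probability that a fresh pattern *covers* a given one. For independently missing features this identifies the exact exponential rate. In that setting, the generic bound of Roburin et al. gives an exponentially small improvement and their feature-wise bound gives none.

**3. Unbounded savings from three features.** In Section 4.2 we prove a lower bound of $\tilde\Omega(Kn/\epsilon)$. It matches the upper bound $\tilde O(Kn^2)$ when $\epsilon$ is close to $1/n$. In Section 4.3 we obtain $\tilde\Omega(n^{4/3})$ at $\epsilon=1$. Both results hold for three equally likely patterns, so the saving is not bounded by any function of the pattern probabilities.

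### 1.2 Closely related work

The closest work is that of Roburin et al. (2026), which follows Mohapatra et al. (2023). Amplification is also known for subsampled records (Balle et al., 2018), subsampled coordinates (Chen et al., 2023) and random partitions (Dong et al., 2025). Miranda-Pascual et al. (2026) study empirically whether omitting records can improve utility. These works do not compare the best algorithms under the two definitions across tasks.

Reductions valid for all statistical tasks were developed by Bun et al. (2023) and Blanc et al. (2025). They do not give our theorem. Applied to the composed mechanism, they would need the complete data. The axioms of Blanc et al. also require composition, which inherent privacy lacks (Section 5). The private samplers of Afzali et al. (2026) assume that the target law is learnable in total variation.

Our proofs borrow several ideas. The upper bound uses a record-by-record analysis of the posterior, as in Rogers et al. (2016). It then uses the moment method for spread measures (Alweiss et al., 2021; Mossel et al., 2022). Passing from stability under deletions to privacy is in the spirit of Fang et al. (2022) and Ghazi et al. (2023). The lower bounds use hybrid and fingerprinting arguments (Karwa and Vadhan, 2018; Bun et al., 2014). Our algorithms write to random slots, as in random check-ins (Balle et al., 2020). The hard distribution telescopes across scales, like a randomized multilevel estimator (Rhee and Glynn, 2015).

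## 2 Comparing privacy definitions with missing data

**Preliminary notations.** We write $[n]=\{1,\dots,n\}$, $|\nu|$ for the mass of a measure, and $\odot$ for the coordinatewise product. The letters $C,c$ denote positive absolute constants, and tildes hide logarithmic factors. All maps are measurable and all output spaces are standard Borel.

### 2.1 Missing data process

A record $z$ lies in a Borel domain $\mathcal Z\subset\mathbb R^d$. Features with values in a finite set are coded as real numbers. A *pattern* is the set $J\subseteq[d]$ of observed features, and $z_J$ is $z$ with the other features replaced by `NA`. Let $\mathcal Z_{\rm miss}$ be the set of all $z_J$.

A process $\mathcal D$ draws a pattern $O\sim\pi(\cdot\mid z)$ independently for each record. We write $W(\cdot\mid z)$ for the law of $z_O$. The process is MCAR if $\pi$ does not depend on $z$. In that case the *coverage* of a set $J$ is
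$$q(J)=\mathbb P[O\supseteq J].$$

### 2.2 Conventional and inherent privacy

Two datasets are neighbors if they differ in one position. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(x)\in E]\le e^\epsilon\,\mathbb P[\mathcal A(x')\in E]+\delta$ for all neighbors $x,x'$ and all events $E$. A preliminary random shuffle extends our guarantees to neighbors defined up to permutation.

**Definition 2.1.** Let $\mathcal A$ be an algorithm on $\mathcal Z_{\rm miss}^n$, and let $\mathcal A_{\mathcal D}$ apply $\mathcal D$ and then $\mathcal A$. We call $\mathcal A$

- *conventionally* $(\epsilon,\delta)$-DP if it is $(\epsilon,\delta)$-DP on $\mathcal Z_{\rm miss}^n$;
- *inherently* $(\epsilon,\delta)$-DP if $\mathcal A_{\mathcal D}$ is $(\epsilon,\delta)$-DP on $\mathcal Z^n$.

The first property implies the second (Roburin et al., 2026, Section 3).

**Definition 2.2.** Let $P$ be a law on $\mathcal Z$. An algorithm $\mathcal B$ on $N$ records *$\gamma$-simulates* $\mathcal A$ at $P$ if their output laws are within total variation distance $\gamma$ when both receive i.i.d. records from $P$ masked by $\mathcal D$. The simulator may output a failure symbol $\bot$.

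A *task* is a family of laws $P$, each with a set of valid outputs. The *success probability* of an algorithm is its probability of giving a valid output, in the worst case over the family. A simulator loses at most $\gamma$ in success probability on every task.

## 3 Simulating inherent privacy for generic algorithms

**Theorem 3.1.** *Let $\beta\in(0,1/5]$, $\epsilon,\delta\in(0,1]$ and $K\ge1$. Let $\mathcal A$ be inherently $(1,\beta/n)$-DP on $n$ records. In each of the two cases below, there is a conventionally $(\epsilon,\delta)$-DP algorithm $\mathcal B$ on*
$$N\le \frac{C}{\beta^2}\,Kn\left(n\ln(2Kn)+\frac{\ln(2/\delta)}{\epsilon}\right)$$
*records with the stated property.*

1. *For an arbitrary process, $\mathcal B$ $5\beta$-simulates $\mathcal A$ at every $P$ under which $\mathbb P[\pi(O\mid Z)<1/K]\le\beta/n$. Here $\mathcal B$ does not depend on the process.*
2. *For an MCAR process with $\mathbb P[q(O)<1/K]\le\beta/n$, $\mathcal B$ $5\beta$-simulates $\mathcal A$ at every $P$.*

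No stability is assumed of $\mathcal A$ itself, and the bound does not involve the size of the domain or of the output space. The proof is in Appendix B.

### 3.1 Interpretation for MNAR and MAR

The condition in case 1 always holds with $K=2^dn/\beta$. Hence a task solved by $\mathcal A$ can be solved under conventional privacy from the same kind of incomplete data, without knowing the process. If every possible pattern has probability at least $1/K$ and $n\ge1/\epsilon$, then $\tilde O(Kn^2)$ records suffice.

### 3.2 Interpretation for MCAR and for short records

Under MCAR, the analyst can produce a pattern $J$ by erasing entries from any record that covers it. This is why coverage replaces pattern probability in case 2. If features are observed independently with probability $1/2$, each pattern has probability $2^{-d}$, while a typical pattern has coverage about $2^{-d/2}$.

For short records, $K$ can be replaced by the record length.

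**Proposition 3.2.** *Let $\mathcal Z$ be finite, let the process be known, and let $\mathcal A,\beta,\epsilon$ be as in Theorem 3.1. A conventionally $(\epsilon,0)$-DP algorithm on $O_\beta(n^3\ln(2|\mathcal Z|)/\epsilon)$ records $9\beta$-simulates $\mathcal A$ at every $P$.*

## 4 Tasks on which missingness saves samples

We say that a process *separates $n$ from $N$ at level $(\epsilon,\delta)$* if there is a task on a finite domain such that:

- some inherently $(\epsilon,\delta)$-DP algorithm on $n$ records has success probability at least $0.9$;
- every conventionally $(\epsilon,\delta)$-DP algorithm on at most $N$ records has success probability at most $0.3$.

Such a separation rules out a $1/2$-simulator on $N$ records. The proofs, in Appendix C, only use privacy between neighbors with identical patterns. The lower bounds therefore hold even if the conventional algorithm need not protect the patterns.

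### 4.1 Coverage governs the saving for every MCAR process

**Theorem 4.1.** *Consider an MCAR process and nonempty sets $J_1,\dots,J_g$ of coverage at most $1/K$. Let $u$ be the probability that $O$ contains at least one of them. If $nu\ge C\ln(2g)$ and $\delta\le1/g$, the process separates $n$ from $Knu/800$ at level $(1,\delta)$.*

Define the coverage quantile
$$K(u)=\min\{K\ge1:\ \mathbb P[q(O)<1/K]\le u\}.$$
Let $N^*$ be the least $N$ such that, on every domain, every inherently $(1,\delta)$-DP algorithm on $n$ records has a conventionally $(1,\delta)$-DP $1/2$-simulator on $N$ records, valid at every $P$.

**Corollary 4.2.** *Let $\delta\le\min\{2^{-d},1/(10n)\}$ and $Cd/n\le u<1$. For every MCAR process with $K(u)>1$,*
$$c\,K(u)\,un\ \le\ N^*\ \le\ \tilde O\!\left(K\!\left(\tfrac1{10n}\right)n^2\right).$$
*Suppose that features are observed independently with a fixed probability $\rho\in(0,1)$, that $\delta=2^{-d}$, and that $2Cd\le n\le e^{o(d)}$. Then*
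$$N^*/n=\rho^{-\rho d+o(d)}.$$

By Proposition 3.2, an exponential saving at these sample sizes requires long records. Ordinary records already give a large saving. Take one always-observed categorical feature and $2^w$ blocks of $w$ binary features, each feature observed independently with probability $1/2$. The proof of Theorem 4.1, applied to the blocks, gives a saving of order $d/\log d$ on this product domain with $n=O(\log d)$. This matches Proposition 3.2 up to logarithms.

### 4.2 The quadratic cost is necessary

The *one-of-$d$ process* observes a single uniformly chosen feature. Theorem 3.1 applies to it with $K=d$.

**Theorem 4.3.** *Let $d$ be a multiple of $3$. Let $\epsilon\le1$, $0<\delta\le\epsilon/d$ and $n\epsilon\ge C\ln^2(n/\delta)$. The one-of-$d$ process separates $n$ from*
$$\frac{c\,dn}{\epsilon\ln n}$$
*at level $(\epsilon,\delta)$.*

Take $\delta=1/(dn^2)$ and the smallest permitted $\epsilon$. Theorems 3.1 and 4.3 then show that the optimal cost of simulation is $\tilde\Theta(Kn^2)$.

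In the construction, three features are additive shares of a bounded vector. Each share is almost pure noise. The algorithm reacts strongly to the share it observes, but its three possible reactions nearly cancel. Inherent privacy only depends on their average.

### 4.3 Unbounded savings at a constant privacy level

**Theorem 4.4.** *For all large $n$, the one-of-$3$ process separates $n$ from $n^{4/3}/\ln^5n$ at level $(1,n^{-3})$.*

For this process, the amplification bounds of Roburin et al. improve $\epsilon$ by a factor of at most $3$.

## 5 Limitations & future work

The bound $\tilde O(Kn^2)$ is tight in the worst case over $\epsilon\ge1/n$. At constant $\epsilon$, we only locate the exponent of $n$ between $4/3$ and $2$. Our simulator is not computationally efficient. The hard tasks are designed for the purpose, and most of them use domains with constraints between features, which the framework allows. We do not know whether Theorem 4.4 has an analogue for a fixed MCAR process on product domains.

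Inherent privacy also fails to compose, because the patterns are drawn only once. Suppose that a bit is stored in two features, one of which is observed at random. The index of that feature is perfectly private, and so is its sum modulo 2 with the bit. Together they reveal the bit. Theorem 3.1 bounds the price of returning to a guarantee that composes.

## A Tools & additional definitions

### A.1 The posterior of a private mechanism is spread

**Lemma A.1.** *Let $F$ be $(1,\delta_0)$-DP on $\mathcal Z^n$. Let $Z\sim P^{\otimes n}$ and $Y\sim F(Z)$, and let $\mu$ be the law of $Y$. There are functions $f\ge0$ and $\chi\in[0,1]$ such that:*

1. *$\chi(z,y)F(dy\mid z)=f(z,y)\mu(dy)$ for almost every $z$;*
2. *$\mathbb E\,\chi(Z,Y)\ge1-n\delta_0$;*
3. *$\mathbb E[f(Z,y)\mid (Z_i)_{i\in S}]\le e^{|S|}$ for all $y$ and all $S\subseteq[n]$.*

*Proof.* Let $Z_i'\sim P$ be an independent copy of $Z_i$. Exchanging $Z_i$ and $Z_i'$ in the input gives, for every event $E$,
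$$\mathbb P[(Z_{<i},Y,Z_i)\in E]\le e\,\mathbb P[(Z_{<i},Y,Z_i')\in E]+\delta_0 .$$
Let $Q_i(\cdot\mid z_{<i},y)$ be the conditional law of $Z_i$ given $(Z_{<i},Y)$. Let $r_i\le e$ be the $P$-density of the minimum of the measures $Q_i$ and $eP$. The display says that $\mathbb E[1-\int r_i\,dP]\le\delta_0$.

Set $f=\prod_i r_i(z_i\mid z_{<i},y)$. The measure $f\cdot(P^{\otimes n}\otimes\mu)$ is dominated by the law of $(Z,Y)$. Let $\chi$ be its density with respect to that law. This gives (1).

Replacing the kernels $Q_i$ by $r_iP$, in increasing order of $i$, loses mass at most $\delta_0$ per step. This gives (2).

For (3), bound $r_i$ by $e$ for $i\in S$. Then integrate the other variables in decreasing order, using $\int r_i\,dP\le1$. ∎

### A.2 A lower bound for sign-guessing tasks

In all our hard tasks, the law of the data depends on a hidden matrix $\theta\in\{\pm1\}^{g\times\ell}$. An output is a vector $y$ of $\ell$ slots $y_j=(a_j,s_j)\in[g]\times\{\pm1\}$. It is valid if its score
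$$\Sigma=\sum_{j=1}^\ell s_j\,\theta_{a_j,j}$$
is at least a threshold $\tau>0$. The symbol $\bot$ has score $0$.

**Lemma A.2.** *Consider an MCAR process and laws $(P_\theta)$. Suppose that each $a\in[g]$ has a family $\mathcal O_a$ of patterns, of total probability at most $1/K$, with the following property. Flipping one entry $\theta_{a,j}$ moves the law of $Z_J$ by at most $1/\ell$ in total variation if $J\in\mathcal O_a$, and leaves it unchanged for all other possible patterns $J$. Assume*
$$\epsilon\le1,\qquad\delta\le\epsilon/g,\qquad\tau^2\ge10\ell,\qquad\tau\ge120\,\epsilon\ln(10g).$$
*Then every conventionally $(\epsilon,\delta)$-DP algorithm on $N\le K\tau/(40\epsilon)$ records has success probability at most $0.3$.*

*Proof.* Draw $\theta$ uniformly and put $h=\tau/(20\epsilon)$. Let $N_a$ count the patterns that fall in $\mathcal O_a$. Since $\mathbb E\,2^{N_a}\le e^{h/2}$,
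$$\mathbb P[\max_aN_a>h]\le ge^{-h/6}\le0.1 .$$
From now on, condition on patterns with $\max_aN_a\le h$.

Let $G\in[0,1]$ be a function of the output, and let $\Phi(x)$ be its expectation when one given record is set to $x$. Privacy gives $\sup\Phi-\inf\Phi\le2\epsilon\inf\Phi+\delta$. Moving the law of that record by $1/\ell$ therefore multiplies $\mathbb EG+\delta/(2\epsilon)$ by at most $1+2\epsilon/\ell$.

Fix all entries of $\theta$ except $\theta_{a,j}$, and write $\mathbb E_\pm$ for the expectations under its two values. At most $h$ records change law. So the two numbers $\mathbb E_\pm G+\delta/(2\epsilon)$ are within a factor $e^{2h\epsilon/\ell}$ of each other. As $\tanh x\le x$,
$$|\mathbb E_+G-\mathbb E_-G|\le\frac{h\epsilon}{\ell}\left(\mathbb E_+G+\mathbb E_-G+\frac\delta\epsilon\right).\tag{1}$$

Let $Y_{a,j}=s_j\mathbf 1\{a_j=a\}$, with $Y_{a,j}=0$ on $\bot$. Let $\psi(x)$ be $x/\tau$ clipped to $[0,1]$. Given the other entries of $\theta$, the quantity
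$$G_{a,j}=Y_{a,j}\,\psi(\Sigma-\theta_{a,j}Y_{a,j})$$
is a function of the output alone. Applying (1) to its positive and negative parts gives
$$\mathbb E[\theta_{a,j}G_{a,j}]\le\frac{h\epsilon}\ell\left(\mathbb E|Y_{a,j}|+\frac\delta\epsilon\right).$$
Sum over $(a,j)$. Since $\sum_{a,j}|Y_{a,j}|\le\ell$ and $\psi$ is $1/\tau$-Lipschitz,
$$\tau\,\mathbb P[\Sigma\ge\tau]\le\mathbb E[\Sigma\,\psi(\Sigma)]\le2h\epsilon+\ell/\tau\le0.2\,\tau .$$
Adding the probability of the excluded patterns gives $0.3$. ∎

## B Proofs of Section 3

### B.1 Proof of Theorem 3.1

> *Sketch of proof.* We average $\mathcal A$ over subsamples and keep the part of the output measure that survives the deletion of a few records. A geometric mixture over the number of deletions is private on every dataset. On i.i.d. data, Lemma A.1 shows that no record accounts for more than about $Kn/N$ of the weight of a typical output. Hence little mass is lost.

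Put $\epsilon'=\beta\epsilon/4$ and $t=\lceil\ln(2/\delta)/\epsilon'\rceil$. Choose an integer $m$ such that
$$m\ge\max\left\{eKn\lceil\ln(nm)\rceil,\ \ e^3Kt/\beta,\ \ 16Kn/\beta^2\right\}.\tag{2}$$
This is possible with $N=nm$ within the stated bound. Index the records by positions $x=(i,k)\in[n]\times[m]$, and call $i$ the block of $x$. Write $X_x$ for the observed record. When the data are random, write $Z_x$ and $O_x$ for the complete record and its pattern.

**I) Reweighting.** We attach two measures $R'_x\le R_x$ on $\mathcal Z_{\rm miss}$ to each position. The algorithm uses only $R_x$, which is a function of $X_x$. Let $[v]$ denote the point mass at an incomplete record $v$.

In case 1, set $R_x=[X_x]$ and $R_x'=\mathbf 1\{\pi(O_x\mid Z_x)\ge1/K\}\,R_x$. In case 2, set
$$R_x=R'_x=\sum_{J\subseteq O_x:\ q(J)\ge1/K}\frac{\pi(J)}{q(J)}\,[(X_x)_J].$$
In both cases $|R_x|\le K$ on every input. On random data,
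$$R'_x\le K\,W(\cdot\mid Z_x),\qquad\mathbb E[R_x\mid Z_x]\le W(\cdot\mid Z_x),\qquad\mathbb E|R_x'|\ge1-\beta/n.\tag{3}$$

**II) The algorithm.** A tuple $\mathbf k\in[m]^n$ selects the position $(i,k_i)$ in each block $i$. For a tuple $\mathbf k$ and a set $T$ of positions, define
$$\nu_{\mathbf k}=\int\mathcal A(\cdot\mid v)\prod_{i=1}^nR_{i,k_i}(dv_i),\qquad \nu_T=m^{-n}\sum_{\mathbf k\text{ avoiding }T}\nu_{\mathbf k}.$$
Let $\phi_s$ be the minimum of the finitely many measures $\nu_T$ with $|T|\le s$. Its density with respect to $\nu_\emptyset$ is the pointwise minimum of theirs. Put
$$\omega_i=\frac1m\sum_k|R_{i,k}|,\qquad\omega=\prod_i\omega_i=|\nu_\emptyset|,\qquad\Omega=\prod_i\max\{\omega_i,\tfrac12\}.$$
Let $c_0,\dots,c_t$ be proportional to $e^{\epsilon's}$ and sum to one, so that $c_0\le\delta/2$. The measure
$$\sigma=\Omega^{-1}\sum_{s=0}^tc_s\phi_s$$
has mass at most one. The algorithm $\mathcal B$ samples from $(1-\beta)\sigma$ and outputs $\bot$ with the remaining probability.

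**III) Privacy.** Let $X,X'$ be arbitrary datasets that differ at position $x$. They have the same $\nu_T$ whenever $x\in T$. For $|T|\le s$, we therefore have
$$\phi^X_{s+1}\le\nu^X_{T\cup\{x\}}=\nu^{X'}_{T\cup\{x\}}\le\nu_T^{X'} .$$
Hence $\phi^X_{s+1}\le\phi_s^{X'}$. Also, $\Omega^{X'}/\Omega^X\le1+2K/m\le e^{\epsilon'}$ by (2). Shifting the sum over $s$ gives
$$\sigma^X(E)\le e^{2\epsilon'}\sigma^{X'}(E)+\delta/2$$
for every event $E$, and the same holds with $X,X'$ exchanged.

The two probabilities of $\bot$ thus differ by at most $e^{2\epsilon'}-1+\delta/2\le\beta\epsilon+\delta/2$. Both are at least $\beta$, so each is at most $e^\epsilon$ times the other plus $\delta/2$. Adding the two bounds shows that $\mathcal B$ is conventionally $(\epsilon,\delta)$-DP.

**IV) No record is heavy.** Now let the data be i.i.d. Apply Lemma A.1 to $F=\mathcal A_{\mathcal D}$, so that $\mu$ is the law to be simulated. Write $Z_{\mathbf k}$ for the complete records of a tuple, and define
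$$\nu'_{\mathbf k}(dy)=\chi(Z_{\mathbf k},y)\int\mathcal A(dy\mid v)\prod_iR'_{i,k_i}(dv_i)\ \le\ \nu_{\mathbf k}(dy).$$
The factor $\chi$ removes expected mass at most $\beta$. Replacing $W$ by $R'$ removes at most $\beta/n$ per block. So $\mathbb E|\nu'_{\mathbf k}|\ge1-2\beta$.

Fix $S\subseteq[n]$. Let $\mathcal G_S$ be generated by the records and patterns at the positions $(i,k_i)$ with $i\in S$. Use the first bound of (3) in the blocks of $S$ and the second in the other blocks. This gives
$$\mathbb E[\nu'_{\mathbf k}(dy)\mid\mathcal G_S]\le K^{|S|}\,\mathbb E[\chi(Z_{\mathbf k},y)\,\mathcal A_{\mathcal D}(dy\mid Z_{\mathbf k})\mid\mathcal G_S]\le(eK)^{|S|}\mu(dy).$$
Taking $S=[n]$ shows that $\nu'_{\mathbf k}$ has a $\mu$-density $f_{\mathbf k}$, which depends only on the positions of $\mathbf k$. For $\mu$-almost every $y$,
$$\mathbb E[f_{\mathbf k}(y)\mid\mathcal G_S]\le(eK)^{|S|}.\tag{4}$$

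Let $D_x(y)=m^{-n}\sum_{\mathbf k\ni x}f_{\mathbf k}(y)$ and $p=\lceil\ln N\rceil$. Then $(mD_x)^p$ is the average of $\prod_{r=1}^pf_{\mathbf k^r}$ over $p$ independent uniform tuples through $x$.

Let $S_r$ be the set of blocks in which $\mathbf k^r$ uses $x$ or a position of an earlier tuple. Applying (4) for $r=p,\dots,1$ bounds the expectation of the product by $\prod_r(eK)^{|S_r|}$. Given the earlier tuples, each block other than that of $x$ belongs to $S_r$ independently, with probability at most $p/m$. By (2),
$$\mathbb E\,(mD_x(y))^p\le\big(eK\,(1+eKp/m)^n\big)^p\le(e^2K)^p .$$
Consequently,
$$\mathbb E\max_xD_x(y)\le N^{1/p}e^2K/m\le e^3K/m\le\beta/t .$$

Every $\nu_T$ with $|T|\le t$ dominates the measure with $\mu$-density $(m^{-n}\sum_{\mathbf k}f_{\mathbf k}-t\max_xD_x)_+$. So does $\phi_t$. Integrating over $y$ yields
$$\mathbb E|\phi_t|\ge1-3\beta.\tag{5}$$

**V) Conclusion.** The $\omega_i$ are independent, with means in $[4/5,1]$ and variances at most $K/m$. Hence $\operatorname{Var}\omega\le(1+K/m)^n-1\le2Kn/m$ and $\mathbb P[\min_i\omega_i<1/2]\le12Kn/m$.

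We have $|\phi_t|\le\omega$, and $\Omega=\omega$ unless some $\omega_i<1/2$. Dividing $\phi_t$ by $\max\{1,\Omega\}$ therefore removes mass at most
$$(\omega-1)_++\mathbf 1\{\min_i\omega_i<1/2\}.$$
Its expectation is at most $\sqrt{2Kn/m}+12Kn/m\le\beta$.

The output law of $\mathcal B$ dominates the measure $(1-\beta)\,\mathbb E[\phi_t/\max\{1,\Omega\}]$. So does $\mu$, because $\mathbb E\,\nu_\emptyset\le\mu$ by (3). By (5), this common part has mass at least $(1-\beta)(1-4\beta)\ge1-5\beta$. ∎

### B.2 Proof of Proposition 3.2

Take $m=\lceil6n/\beta^2\rceil$ and an $n\times m$ array of i.i.d. complete records. With $f$ and $\mu$ from Lemma A.1, put $L(y)=m^{-n}\sum_{\mathbf k}f(Z_{\mathbf k},y)$. Then $\mathbb EL(y)\le1$ and $\int\mathbb EL\,d\mu\ge1-\beta$. Summing over the nonempty overlaps of two tuples gives
$$\operatorname{Var}L(y)\le(1+e/m)^n-1\le\beta^2 .$$
The law $m^{-n}\sum_{\mathbf k}\mathcal A_{\mathcal D}(\cdot\mid Z_{\mathbf k})$ dominates $L\mu$. Its expected distance to $\mu$ is thus at most $\mathbb E\int(1-L)_+\,d\mu\le2\beta$. As the array varies, these laws form a family $\mathcal H$ of size at most $|\mathcal Z|^{nm}$, which does not depend on $P$.

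We use private hypothesis selection (Bun et al., 2019). Suppose that a finite family $\mathcal H$ contains a law within total variation distance $\alpha$ of $\mu$. Then an $(\epsilon,0)$-DP algorithm finds a member within $4\alpha$ of $\mu$, with probability $1-\beta$, from $O((\alpha^{-2}+(\alpha\epsilon)^{-1})\ln(|\mathcal H|/\beta))$ samples of $\mu$.

Take $\alpha=2\beta$ and obtain the samples by running $\mathcal A$ on disjoint batches of $n$ records. Output a draw from the selected law. ∎

## C Proofs of Section 4

### C.1 Proof of Theorem 4.1 and Corollary 4.2

**I) Task.** Let $\ell=\lfloor nu\rfloor$ and $\tau=\ell/10$. A record has a label $j\in[\ell]$, repeated in every feature. If some feature is always observed, it suffices to store the label there. For each $a$, every feature in $J_a$ also holds a separate sign. Let $b_a$ be the product of these signs.

Under $P_\theta$, the label $j$ is uniform. The signs are uniform subject to $b_a=\theta_{a,j}$ for all $a$.

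**II) Algorithm.** Call a record *usable* if its pattern contains some $J_a$, and let $a$ be the least such index. Let $\Gamma$ be the law of this index given usability. Initialize the slots independently from $\Gamma\otimes\mathrm{Unif}\{\pm1\}$. Each usable record, in turn, overwrites the slot of its label with $(a,s)$. Here $s$ is a random sign of mean $b_a/5$.

**III) Inherent privacy.** Fix a complete dataset. The slots are independent, since they use disjoint sets of records. Each slot has density in $[4/5,6/5]$ with respect to its initial law. Changing one record affects at most two slots, so the likelihood ratio is at most $(3/2)^2<e$.

**IV) Accuracy.** Each slot is written with probability at least $1-1/e$, so $\mathbb E\Sigma\ge\ell/8$. Given the set of written slots, the terms of $\Sigma$ are independent, with mean $1/5$ on that set and $0$ elsewhere. The events that two slots are written are negatively correlated, so $\operatorname{Var}\Sigma\le\ell$. The failure probability is at most $1600/\ell\le0.1$.

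**V) Lower bound.** Let $\mathcal O_a=\{J:J\supseteq J_a\}$. Any proper subset of the signs attached to $a$ is uniform, so other patterns carry no information on row $a$ of $\theta$. Moreover, $\theta_{a,j}$ matters only when the label is $j$, which has probability $1/\ell$. Lemma A.2 applies for $N\le K\ell/400$, which proves the theorem.

For the corollary, apply the theorem to the possible patterns of coverage at most $1/K(u)$. There are at most $2^d$ of them, and they are nonempty because $K(u)>1$. Their total probability exceeds $u$ by minimality of $K(u)$. The upper bound is Theorem 3.1 with $\beta=1/10$.

For independent features, $q(O)=\rho^{|O|}$. By Hoeffding's inequality, both $K(1/2)$ and $K(1/(10n))$ equal $\rho^{-\rho d+O(\sqrt{d\ln n})}$. ∎

### C.2 Proof of Theorem 4.3

Let $g=d/3$, and let $\ell=2^L$ be the least power of two with $\ell\ge2n/\epsilon$. Put
$$\lambda=8(L+1),\qquad\Lambda=\lambda\ell,\qquad\kappa=\frac1{3\Lambda},\qquad\tau=\frac n{32\lambda}.$$
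Then $\lambda=O(\ln n)$ and $\ell\kappa\le1/24$. If $C$ is large enough, we also have $\ell/\tau^2\le4096\lambda^2/(n\epsilon)\le1/100$.

**I) Domain.** The features are indexed by $(a,r)\in[g]\times[3]$ and hold vectors $z^{a,r}\in\mathbb Z^\ell$. The domain consists of the records satisfying, for all indices,
$$\|z^{a,r}\|_1\le\Lambda,\qquad|z^{a,r}_j|=|z_j^{1,r}|,\qquad|z_j^{a,1}+z_j^{a,2}+z_j^{a,3}|\le1.$$

**II) Distributions.** Define a random triple $\xi=(\xi^1,\xi^2,\xi^3)$ as a uniform cyclic rotation of

- $(1,0,0)$, with probability $1/2$;
- $(2^k,-2^{k-1},-2^{k-1})$, with probability $2^{-k-1}$, for $k=1,\dots,L$;
- $(0,0,0)$, with the remaining probability.

The sum of its entries is $0$ or $1$, each with probability $1/2$. For $0\le k<L$,
$$\mathbb P[\xi^r=2^k]=\tfrac13\,2^{-k-1}=\tfrac23\,2^{-k-2}=\mathbb P[\xi^r=-2^k].$$
So the law of $\xi^r$ is symmetric, except for one atom at $\ell$ of mass $1/(6\ell)$.

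Draw independent copies $\xi_1,\dots,\xi_\ell$, and let $\Xi=\sum_j\max_r|\xi_j^r|$. The *ideal* record is $z_j^{a,r}=\theta_{a,j}\,\xi^r_j$. The law $P_\theta$ returns the ideal record if $\Xi\le\Lambda$, and the zero record otherwise.

The variable $\Xi/\ell$ is a sum of independent terms in $[0,1]$, with total mean $(L+1)/2$. Hence $\mathbb E\,2^{\Xi/\ell}\le e^{(L+1)/2}\le2^{L+1}$, and
$$\mathbb P[\Xi>\Lambda]\le2^{L+1-\lambda}=\ell^{-7}/128.\tag{6}$$

**III) Lower bound.** Flipping $\theta_{a,j}$ affects only the three features $(a,r)$, one of which is observed with probability $1/g$. It moves the law of each by at most $1/(6\ell)+\ell^{-7}/64\le1/\ell$. Since $g\le1/\delta$, the hypothesis on $n$ gives $\tau\ge120\epsilon\ln(10g)$. Lemma A.2 applies with $K=g$, for all
$$N\le\frac{g\tau}{40\epsilon}=\frac{dn}{3840\,\lambda\epsilon}.$$

**IV) Algorithm.** Initialize the slots uniformly and process the records in order. Suppose that a record shows feature $(a,r)$ with value $v$. Choose at most one slot, selecting $j$ with probability $|v_j|/\Lambda$. Overwrite that slot with $(a,\operatorname{sign}v_j)$.

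**V) Accuracy.** Let $\eta$ be the score term written by one record, with $\eta=0$ if it writes nothing. By (6),
$$\mathbb E\eta=\kappa\,\mathbb E\Big[\mathbf 1\{\Xi\le\Lambda\}\sum_{j,r}\xi_j^r\Big]\ge\frac38\kappa\ell=\frac1{8\lambda}.$$
By symmetry, a record writes to every slot with the same probability, which is at most $1/\ell$. A written term therefore survives with probability at least $1-n/\ell\ge1/2$, independently of its value. Thus $\mathbb E\Sigma\ge2\tau$.

One record changes $\Sigma$ by at most $4$, and one initial slot changes it by at most $2$. The Efron–Stein inequality gives $\operatorname{Var}\Sigma\le4n+\ell\le3\ell$. The success probability is at least $1-3\ell/\tau^2\ge0.97$.

**VI) Inherent privacy.** Fix any record $z$ in the domain, and set
$$w_j=\kappa\sum_r|z_j^{1,r}|,\qquad b_j(a,s)=\kappa s\sum_rz_j^{a,r},\qquad b(y)=\sum_jb_j(y_j).$$
Then $\sum_jw_j\le1$, $|b_j|\le\min\{w_j,\kappa\}$ and $|b|\le1/24$. After averaging over its pattern, the record writes $(a,s)$ in slot $j$ with probability $(w_j+b_j(a,s))/(2g)$.

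Let $f$ be the density of the current state with respect to the uniform law, and let $E_j$ average uniformly over slot $j$. The record transforms $f$ into
$$Tf(y)=\Big(1-\sum_jw_j\Big)f(y)+\sum_j\big(w_j+b_j(y_j)\big)E_jf(y).$$
Patterns are independent, so $\mathcal A_{\mathcal D}$ is the composition of these $n$ operators.

Call a positive $f$ *$\alpha$-smooth* if changing one slot changes it by a factor of at most $e^\alpha$. In that case $E_jf$ is $\alpha$-smooth and within a factor $e^\alpha$ of $f$. The coefficients of $T$ are nonnegative and sum to $1+b(y)$. Therefore
$$e^{-\alpha}(1+b(y))\le\frac{Tf(y)}{f(y)}\le e^\alpha(1+b(y)).\tag{7}$$

Suppose that $\alpha\le1/2$ and that $y,y'$ differ in slot $j$. Only one coefficient of $T$ differs between $y$ and $y'$, by at most $2\kappa$. By (7), $E_jf\le4\,Tf$. Hence
$$Tf(y')\le e^\alpha\big(Tf(y)+2\kappa E_jf(y)\big)\le e^{\alpha+8\kappa}\,Tf(y).$$
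The initial density is $0$-smooth. By induction, every intermediate density is $\alpha$-smooth with $\alpha=8n\kappa\le\epsilon/6$.

Now take two neighboring complete datasets. Let $f$ be their common density just before the differing record. Let $T,b$ and $T',b'$ correspond to the two versions of that record.

Under the $\alpha$-smooth density $Tf$, the conditional probabilities of $(a,1)$ and $(a,-1)$ in slot $j$, given $y_{<j}$, are within a factor $e^\alpha$. So $|\mathbb E[b_j(y_j)\mid y_{<j}]|\le\kappa\alpha$, and likewise for $b_j'$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$ under $Tf$,
$$\max\{|b(y)|,|b'(y)|\}\le\ell\kappa\alpha+\kappa\sqrt{2\ell\ln(4/\delta)}\le\frac\epsilon{144}+\frac\epsilon{24}\le\frac\epsilon{20}.$$
Here we used $\ell\ge2n/\epsilon$ and $n\epsilon\ge\ln(4/\delta)$. On this event, (7) gives
$$\frac{Tf(y)}{T'f(y)}\le e^{\epsilon/3}\,\frac{1+\epsilon/20}{1-\epsilon/20}\le e^\epsilon .$$
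The remaining records apply the same post-processing in both executions. So the algorithm is inherently $(\epsilon,\delta)$-DP. ∎

### C.3 Proof of Theorem 4.4

> *Sketch of proof.* We encrypt the records of Appendix C.2 and hand out keys rarely. One key unlocks information in every record. The inherent algorithm protects the key holders by group privacy, while a conventional algorithm has too few keys to hide any one of them.

Let $H=\lceil\ln^3n\rceil$. Take the construction of Appendix C.2 with $d=3$, $\epsilon_0=H/(2n)$ and $\delta_0=n^{-5}$, and call its records *basic*. Its hypotheses hold for large $n$. We have $\theta\in\{\pm1\}^\ell$ and
$$\ell=\Theta(n^2/\ln^3n),\qquad\tau=\Theta(n/\ln n).$$

**I) Task.** Let $M=\ell^4$. A record consists of a table of $M$ basic records and an optional key in $[M]\times\{\pm1\}^\ell$. Feature $r$ contains the key field and feature $r$ of every table entry.

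The laws are indexed by $\theta$ and by pads $\sigma_1,\dots,\sigma_M\in\{\pm1\}^\ell$. The entries are independent, and entry $k$ has law $P_{\theta\odot\sigma_k}$. Independently, with probability $H^2/n$, the record holds a key $(k,\sigma_k)$ with $k$ uniform. The score and the threshold are unchanged.

**II) Algorithm.** Split the records into $H$ groups, of sizes between $n/(2H)$ and $1/\epsilon_0$. In each group, take the first key $(k,\sigma)$. Replace every record of the group by its entry $k$, multiplied coordinatewise by $\sigma$. Use zero records if the group has no key. Then run the algorithm of Appendix C.2.

Keys are visible under all three patterns, so this decoding commutes with masking. Changing one record changes at most $1/\epsilon_0$ basic records. By group privacy, the algorithm is inherently $(1,en\delta_0)$-DP, and $en\delta_0\le n^{-3}$.

Every group has a key except with probability at most $He^{-H/2}$. In that case the decoded records are i.i.d. from $P_\theta$. The success probability is at least $0.97-o(1)$.

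**III) Lower bound.** Consider a conventionally $(1,\delta)$-DP algorithm on $N\le n^{4/3}/\ln^5n$ records, with $\delta=n^{-3}$. Draw $\theta$ and the pads uniformly.

Replace all table entries by ideal ones. Before running the algorithm, replace by zero any observed vector of $\ell_1$ norm above $\Lambda$. The input remains admissible, since $(v,-v,0)$ and its rotations are basic records whenever $\|v\|_1\le\Lambda$. By (6), these changes move the law of the input by at most $NM\ell^{-7}=o(1)$.

Condition on the patterns and on which records hold keys. With probability at least $0.9$, the number $h$ of keys is at most $10NH^2/n$. Assume this, and let $k_1,\dots,k_h$ be the key indices. Then
$$hN=o(\ell),\qquad h\sqrt N=O(n/\ln^{3/2}n)=o(\tau).\tag{8}$$

Let $U_k$ be the set of coordinates $j$ at which entry $k$ of some record shows a value of magnitude $\ell$. The events $\{j\in U_k\}$ are independent, with a common probability $p\le N/(6\ell)$. Put $\zeta_k=\mathbf 1_{U_k}-p\mathbf 1$. Bounding the matrix $M^{-1}\sum_k\zeta_k\zeta_k^\top$ entry by entry gives
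$$\mathbb E\sup_{x\in[-1,1]^\ell}\frac1M\sum_k\langle\zeta_k,x\rangle^2\le p\ell+\frac{\ell^2}{\sqrt M}\le\frac N6+1.\tag{9}$$

Let $Y$ be the vector of output signs, with $Y=0$ on $\bot$. For $0\le i\le h$, define
$$V_i=U_{k_1}\cup\dots\cup U_{k_i},\qquad S_i=\sum_{j\notin V_i}Y_j\theta_j ,$$
so that $S_0=\Sigma$.

For $j\notin V_h$, flip $\theta_j$ together with coordinate $j$ of every pad that is not among the keys. This preserves the prior. It also preserves the likelihood of the observations, because the law of $\xi^r$ is symmetric away from $\pm\ell$. Given the observations, the signs $(\theta_j)_{j\notin V_h}$ are therefore uniform, and $\mathbb E|S_h|\le\sqrt\ell$.

Next, $S_{i-1}-S_i$ is the sum of $Y_j\theta_j$ over $U_{k_i}\setminus V_{i-1}$. Let $k'$ be a fresh uniform index. Replacing the $i$-th key by $(k',\sigma_{k'})$ produces a neighboring input with the same patterns. By privacy and the exchangeability of $k_i$ and $k'$,
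$$\mathbb E|S_{i-1}-S_i|\le e\,\mathbb E\Big|\sum_{j\in U_{k'}\setminus V_{i-1}}Y_j\theta_j\Big|+\delta\ell .$$
The last sum equals $pS_{i-1}+\langle\zeta_{k'},x\rangle$, where $x_j=Y_j\theta_j\mathbf 1\{j\notin V_{i-1}\}$ does not depend on $k'$. By (9) and $\delta\ell\le1$,
$$\mathbb E|S_{i-1}-S_i|\le ep\,\mathbb E|S_{i-1}|+e\sqrt{N/6+1}+1\le ep\,\mathbb E|S_{i-1}|+4\sqrt N .$$

Let $s=\max_i\mathbb E|S_i|$. Summing over $i$ gives $s\le\sqrt\ell+ehp\,s+4h\sqrt N$. By (8), $ehp\le1/2$ for large $n$, so
$$\mathbb E|\Sigma|\le2\sqrt\ell+8h\sqrt N=o(\tau).$$
By Markov's inequality, the success probability averaged over the prior is at most $0.1+o(1)$. This is below $0.3$ for large $n$. ∎
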